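\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\fam}{\mathfrak F}
\newcommand{\tr}{\operatorname{tr}}
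\newcommand{\spn}{\operatorname{span}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\QChan}{\mathbf{QChan}}
\newcommand{\ISO}{\mathbf{ISO}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\title{Programming quantum channels: near-optimal exponents\\
and a Heisenberg-to-classical transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A programmable processor is a fixed device that applies any channel from a given family, to within error $\eps$, when it is supplied with a suitable program state. For $d$-dimensional unitaries the smallest program has $(\frac{d^2-1}{2}+o(1))\log\frac1\eps$ qubits~\cite{YRC20}. We study general channels, with input and output dimensions $d_1,d_2\ge2$ fixed and $\eps\to0$. For both diamond norm and Choi trace norm error, we prove the following.
\begin{itemize}
\item A small neighborhood of a channel with Kraus operators $K_i$ needs $\Theta(\log\frac1\eps)$ program qubits if the products $K_i^\dagger K_j$ do not span all matrices. If they do, $O(\log\log\frac1\eps)$ qubits suffice, and this is tight when the channel is extreme. The first case is exactly the one in which some Hamiltonian can be estimated through the channel with Heisenberg scaling.
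\item For channels of Kraus rank at most $r\le d_1$, the coefficient of $\log\frac1\eps$ is at most $\frac12r(d_1d_2-r)$, and larger ranks cost no more than $r=d_1$. This coefficient is exact if $0\le rd_2-d_1<\min\{d_1,d_2\}$. In general it is optimal up to a factor $1+O(1/d_1+1/d_2)$, which never exceeds $4$.
\end{itemize}
In particular, the coefficient for the set of all $d$-dimensional channels is $d^3/2-O(d^2)$.
\end{abstract}

\section{Introduction}

A \textit{programmable processor} takes an input system and a \textit{program state}, and applies to the input the channel that the program describes. Nielsen and Chuang~\cite{NC97} showed that a finite program register cannot describe all unitaries exactly. The quantitative form of this no-programming theorem asks for the \textit{program cost} of a family of channels, the number of qubits needed to describe each member to within error $\eps$. When the cost grows like $\gamma\log(1/\eps)$ in fixed dimensions, we call $\gamma$ the \textit{exponent} of the family.

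For unitaries, programming is closely tied to tomography, and the optimal exponent $(d^2-1)/2$ is attained by an estimation protocol with Heisenberg scaling~\cite{YRC20}. Tomography is now also understood for channels with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$~\cite{MB25,CGO26,HLY26,CO26}. Let $\alpha=rd_2-d_1\ge0$ be the codimension of the image of a Stinespring isometry. Chen and Oufkir~\cite{CO26} settled the last open regime, where $\alpha$ is positive but small, and their analysis separates two kinds of perturbation of the isometry:
\begin{itemize}
\item \textit{In-image} perturbations, which can be learned with Heisenberg scaling.
\item \textit{Out-of-image} perturbations, which exist once $\alpha>0$ and can be learned only with classical scaling.
\end{itemize}

Much less is known about programming such channels. Port-based teleportation gives the upper bound $(rd_1d_2-1)/2$ on the exponent~\cite{YMM26}, which is about $d^3/2$ for the set of all $d$-dimensional channels. To our knowledge, the best lower bound for that set is the one inherited from unitaries, about $d^2/2$. Counting parameters cannot close this gap, because a quantum program stores some parameters for free. For example, the channels that prepare a state are programmed exactly by one copy of that state.

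\begin{question}
Which parameters of a quantum channel are expensive to program, and how much does each of them cost?
\end{question}

\subsection{Our results}

Throughout, $d_1,d_2\ge2$ are fixed and $\eps\to0$. Constants hidden in $O(\cdot)$ may depend on the dimensions and on the family, but not on $\eps$. Every statement holds for both diamond norm and Choi trace norm error, and programs may be mixed states.

Our first result identifies the channels near which programming is expensive. The \textit{Kraus span} of a channel $\cE$ with Kraus operators $K_i$ is $\cS_\cE=\spn\{K_i^\dagger K_j\}\subseteq\C^{d_1\times d_1}$. We call it \textit{full} if it equals $\C^{d_1\times d_1}$. Neighborhoods are taken in the set of all channels with the given dimensions.

\begin{theorem}[Local cost, Theorems~\ref{thm:full} and~\ref{thm:local-lower} restated]\label{thm:intro-local}
Let $\cE$ be any channel.
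\begin{itemize}
\item If $\cS_\cE$ is not full, every neighborhood of $\cE$ has program cost at least
\[
\frac{d_1^2-\dim\cS_\cE}{2}\log\frac1\eps-O(1).
\]
\item If $\cS_\cE$ is full, some neighborhood of $\cE$ has program cost $O(\log\log\frac1\eps)$. If moreover $\cE$ has Kraus rank at most $(d_1-1)d_2$, as every extreme channel does, then every neighborhood has cost at least $\log\log\frac1\eps-O(1)$.
\end{itemize}
\end{theorem}

The parameter $\theta$ of the channel $\cE(e^{-i\theta H}\cdot e^{i\theta H})$ can be estimated with Heisenberg scaling, in the sense of Fisher information, if and only if $H\notin\cS_\cE$~\cite{ZJ21}. Hence the program dimension near $\cE$ must grow polynomially in $1/\eps$ exactly when $\cE$ allows Heisenberg scaling for some $H$. Otherwise it is at most polylogarithmic. The second case includes every extreme channel of Kraus rank $d_1$, although such a channel is not a mixture of other channels. It also includes every informationally complete measurement.

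Our second result concerns the set $\QChan^r_{d_1,d_2}$ of channels with Kraus rank at most $r$. Put
\[
\gamma(r)=\frac{r(d_1d_2-r)}{2}=\frac12\,(d_1^2-r^2)+\frac14\,(2\alpha d_1).
\]

\begin{theorem}[Bounded Kraus rank, Theorems~\ref{thm:rank-upper} and~\ref{thm:rank-lower} restated]\label{thm:intro-rank}
Let $\alpha=rd_2-d_1\ge0$. The program cost of $\QChan^r_{d_1,d_2}$ is
\begin{itemize}
\item at most $\gamma(\min\{r,d_1\})\log\frac1\eps+O(\log\log\frac1\eps)$;
\item at least $\gamma(r)\log\frac1\eps-O(1)$, if $\alpha<\min\{d_1,d_2\}$;
\item at least $\bigl(\gamma(r)-\frac\alpha2\lceil r/d_2\rceil\bigr)\log\frac1\eps-O(1)$, if $r<d_1$.
\end{itemize}
\end{theorem}

The second expression for $\gamma(r)$ explains the exponent in the cases where the bounds match. There are $d_1^2-r^2$ real in-image directions outside the Kraus span, and each contributes $1/2$. There are $2\alpha d_1$ real out-of-image directions, and each contributes $1/4$.

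\begin{corollary}[Entire regime]\label{cor:entire}
For every $r$ with $rd_2\ge d_1$, the cost of $\QChan^r_{d_1,d_2}$ is at least $\kappa\,\gamma(\min\{r,d_1\})\log\frac1\eps-O(1)$, where $\kappa=\max\{\frac14,1-\frac2{d_1}-\frac1{d_2}\}$. The cost of the set of all channels on $\C^d$ lies between
\[
\frac{d^3-3d^2+4d-1}{2}\log\frac1\eps-O(1)
\quad\text{and}\quad
\frac{d^3-d^2}{2}\log\frac1\eps+O\Bigl(\log\log\frac1\eps\Bigr).
\]
\end{corollary}
\begin{proof}
Apply the last item of Theorem~\ref{thm:intro-rank} with rank $r_0=\min\{r,d_1-1\}$, and put $k=\lceil r_0/d_2\rceil$. Since $2\gamma(r_0)\ge(r_0d_2-d_1)d_1$, the resulting exponent is at least $(1-k/d_1)\gamma(r_0)$. We also have $k/d_1\le\min\{\frac12,\frac1{d_1}+\frac1{d_2}\}$ and $\gamma(d_1-1)\ge(1-\frac1{d_1})\gamma(d_1)$. For the last statement, take $r_0=d-1$ and $k=1$.
\end{proof}

Table~\ref{tab:exponents} compares these exponents with the earlier ones.

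\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Family & From \cite{YRC20,YMM26} & This paper\\\hline
Isometries, $d_1<d_2<2d_1$ & $\bigl[\frac{d_1^2-1}2,\frac{d_1d_2-1}2\bigr]$ & $\frac{d_1d_2-1}2$\\\hline
Isometries, $d_2\ge2d_1$ & $\bigl[\frac{d_1^2-1}2,\frac{d_1d_2-1}2\bigr]$ & $\bigl[\frac{(d_1-1)(d_2+1)}2,\frac{d_1d_2-1}2\bigr]$\\\hline
$d_1>d_2$, minimal rank $r=\lceil d_1/d_2\rceil$ & at most $\frac{rd_1d_2-1}2$ & $\frac{rd_1d_2-r^2}2$\\\hline
All channels on $\C^d$ & $\bigl[\frac{d^2-1}2,\frac{d^3-1}2\bigr]$ & $\bigl[\frac{d^3-3d^2+4d-1}2,\frac{d^3-d^2}2\bigr]$\\\hline
\end{tabular}
\caption{Coefficient of $\log(1/\eps)$ in the program cost. An interval gives a lower and an upper bound.}
\label{tab:exponents}
\end{table}

\subsection{Overview of techniques}

Suppose that unit vectors $p_V$ program the channels with Stinespring isometries $V$ exactly. A purified processor preserves inner products, so
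\begin{equation}\label{eq:gram}
\langle p_V,p_W\rangle\,I=V^\dagger\bigl(I\otimes G(V,W)\bigr)W,
\end{equation}
where $G$ is the Gram matrix of the discarded states~\cite{NC97,HZB02}. Both sides of the transition come from this identity.

\paragraph{Upper bounds.}
If the Kraus span is full, \eqref{eq:gram} can be solved locally for $G$, whatever the programs are. The difficulty is that $G$ must be a positive kernel. We show that it is positive when the programs have Fourier coefficients that decay at a slow exponential rate. Such programs can be truncated to polylogarithmic dimension.

For general channels we use port-based teleportation with $m\approx\eps^{-1/2}$ ports. The programs of all $W$ with $\|I-V^\dagger W\|\le1/m$ lie close to one subspace of polylogarithmic dimension. This set has width $1/m$ in the in-image directions and $1/\sqrt m$ in the out-of-image directions. We then count how many such sets cover all isometries up to unitaries on the environment. A Cauchy determinant handles all degenerate orbits at once.

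\paragraph{Lower bounds.}
Let $Q(V,W)$ be the component of $I$ orthogonal to the space $\{V^\dagger(I\otimes G)W\}$. An approximate version of \eqref{eq:gram} gives $|\langle p_V,p_W\rangle|\,\|Q(V,W)\|=O(\sqrt\eps)$. This entrywise bound is too weak, because a small space contains many nearly orthogonal vectors. We show that the same bound holds in the factorization norm $\gamma_2$. We then divide by $Q$ in that norm, using the splitting of an oscillatory kernel into cubes of side (frequency)$^{-1/2}$ familiar from harmonic analysis~\cite{Ste93}. The Gram matrix of the programs turns out to be close in trace norm to a matrix of small operator norm, so its rank is large.

The division requires $\|Q\|$ to grow at least quadratically away from the diagonal. For small $\alpha$ this holds in all directions. For larger $\alpha$ we freeze the out-of-image part of $\lceil r/d_2\rceil$ columns, which play a role similar to the fixed reference in~\cite{CO26}.

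\subsection{Related work}

\paragraph{Programming unitaries.}
Port-based teleportation was introduced as a universal processor~\cite{IH08}, and its optimal error decays quadratically in the number of ports~\cite{CLM21}. Kubicki, Palazuelos and P\'erez-Garc\'ia~\cite{KPP19} proved lower bounds at constant error and growing dimension. Yang, Renner and Chiribella~\cite{YRC20} found the exponent. Their lower bound recovers the program after each use and reuses it, which relies on the target being unitary. Our proof does not recover the program.

\paragraph{Programming channels.}
Hillery, Ziman and Bu\v zek~\cite{HZB02} showed that the amplitude damping channels have no exact finite-dimensional processor. Gschwendtner, Bluhm and Winter~\cite{GBW21} studied covariant channels. The closest earlier work is that of Yoshida, Miyazaki and Murao~\cite{YMM26}, who program isometries by port-based teleportation with exponent $(d_1d_2-1)/2$ and apply this to dilations. We use their programs in Section~\ref{sec:rank-upper}. The compression modulo the environment is what we add there.

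\paragraph{Estimation and tomography.}
Ji, Wang, Duan, Feng and Ying~\cite{JWD08} observed that smooth exact programs rule out Heisenberg scaling. Theorem~\ref{thm:full} can be read as a converse for neighborhoods of a channel. The Kraus span criterion was developed in~\cite{FI08,ZJ21}. The split into in-image and out-of-image directions is taken from~\cite{CGO26,CO26}. Query bounds for implementing the conjugate or a decoder of an unknown isometry appear in~\cite{YM26,Gol26}.

\subsection{Discussion}

Programming and tomography change behavior at different places. Diamond norm tomography jumps from Heisenberg to classical scaling between $\alpha=0$ and $\alpha=1$~\cite{CO26}, whereas the program exponent is $\gamma(r)$ in both cases. The local program cost drops only when the last Heisenberg direction disappears, and then it drops exponentially.

We do not determine the exponent exactly when $\alpha\ge\min\{d_1,d_2\}$. Our lower bound cannot use directions along which $Q$ vanishes, such as the exactly programmable isometries $x\mapsto x\otimes\psi$. We conjecture that $\gamma(r)$ is nevertheless correct for every $r<d_1$. For $r\ge d_1$ the exact value is open even for qubits, where it lies in $[3/2,2]$. We also make no claims about gate complexity, or about dimensions that grow with $1/\eps$.

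\section{Preliminaries}

\subsection{Notation}

From now on we write $d=d_1$ and $D=rd_2$, so that $\alpha=D-d$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$. Orthogonality of matrices refers to the Frobenius inner product. The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{Channels and isometries.}
Let $\ISO$ be the set of isometries $V=\sum_{i=1}^rK_i\otimes\ket i:\C^d\to\C^{d_2}\otimes\C^r$, and let $\cE_V$ be the channel with Kraus operators $K_i$. For $V,W\in\ISO$ define
\[
T_{V,W}:\C^{r\times r}\to\C^{d\times d},\qquad T_{V,W}(G)=V^\dagger(I\otimes G)W.
\]
The range of $T_{V,V}$ is the Kraus span of $\cE_V$. We identify $\C^{d_2}\otimes\C^d$ with $\C^{d_2\times d}$. The support of the unnormalized Choi operator $C_\cE$ is then $\cK_\cE=\spn\{K_i\}$. A channel with linearly independent Kraus operators is extreme if and only if the $K_i^\dagger K_j$ are linearly independent~\cite{Cho75}. In particular, extreme channels have Kraus rank at most $d$.

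Given $V_0\in\ISO$, let $V_\perp$ be an isometry from $\C^\alpha$ onto the orthogonal complement of its image. For Hermitian $H\in\C^{d\times d}$ and small $B\in\C^{\alpha\times d}$, put
\begin{equation}\label{eq:chart}
\Phi(H,B)=\bigl(V_0\sqrt{I-B^\dagger B}+V_\perp B\bigr)e^{iH}.
\end{equation}
The derivative at $0$ is $(H,B)\mapsto iV_0H+V_\perp B$, so $\Phi$ is a real-analytic chart of $\ISO$ around $V_0$.

\subsection{Processors}

\begin{definition}
An \emph{$\eps$-processor of dimension $M$} for a family $\fam$ is a channel $\cP$ from $\C^d\otimes\C^M$ to $\C^{d_2}$ such that, for every $\cE\in\fam$, some state $\pi_\cE$ makes $\cP(\cdot\otimes\pi_\cE)$ lie within distance $\eps$ of $\cE$. We write $\cost(\fam,\eps)$ for the least value of $\log_2M$.
\end{definition}

The distance is either the diamond norm or the Choi trace norm $\frac1d\|C_\cE-C_{\cE'}\|_1$, which is never larger. We prove all upper bounds for the former and all lower bounds for the latter. Processors for finitely many families combine, by a direct sum of program spaces, into a processor for their union.

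\begin{fact}[Port-based teleportation~\cite{IH08,CLM21}]\label{fact:pbt}
For every $m\ge1$ there are a finite-dimensional space $\cH_0$, a unit vector $\Psi\in\cH_0\otimes(\C^d)^{\otimes m}$ and an $m$-outcome measurement on $\C^d\otimes\cH_0$ with the following property. Measuring an input together with $\cH_0$, and keeping the tensor factor named by the outcome, gives a channel within diamond distance $C/m^2$ of the identity. Here $C$ depends only on $d$.
\end{fact}

\subsection{The factorization norm}\label{sec:gamma}

For a finite matrix $f$, let $\gamma_2(f)$ be the least value of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over factorizations $f(x,y)=\langle a_x,b_y\rangle$. This is a norm (see, e.g., \cite{LMSS07}). For a kernel on an infinite set we take the supremum over finite submatrices. Products of kernels are entrywise. We use four standard properties.
\begin{enumerate}
\item[(G1)] $\gamma_2(fg)\le\gamma_2(f)\gamma_2(g)$, and $\gamma_2(u(x)v(y))\le\sup|u|\sup|v|$.
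\item[(G2)] If $f$ is supported on blocks that share no rows and no columns, then $\gamma_2(f)$ is the largest $\gamma_2$ norm of a block.
\item[(G3)] An $N\times N$ matrix satisfies $\|f\|_1\le N\gamma_2(f)$.
\item[(G4)] On a product of two unit cubes in $\R^n$, a smooth kernel has $\gamma_2$ norm at most a constant, depending only on $n$, times its $C^{2n+1}$ norm on the doubled cubes.
\end{enumerate}
The first three follow from tensor products, direct sums and H\"older's inequality. For (G4), multiply by a cutoff and expand in an absolutely convergent Fourier series.

\section{Program upper bounds}

\subsection{Channels with full Kraus span}

\begin{theorem}\label{thm:full}
If $\cS_\cE$ is full, then $\cE$ has a neighborhood $\fam$ with $\cost(\fam,\eps)=O(\log\log\frac1\eps)$. The same bound holds for every compact set of channels with full Kraus span.
\end{theorem}
\begin{proof}
The second statement follows from the first by taking a finite cover.

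\emph{A periodic family.}
Take $r=dd_2$. Using the columns of $\sqrt{C_{\cE'}}$ as Kraus operators gives a dilation that depends continuously on the channel $\cE'$. It therefore suffices to program the channels $\cE_V$ for all $V$ near the dilation $V_0$ of $\cE$. Identify the domain of \eqref{eq:chart} with a subset of $\R^n$, and for $x\in(\R/2\pi\Z)^n$ put
\[
V_x=\Phi(\delta\sin x_1,\dots,\delta\sin x_n).
\]
These isometries cover a neighborhood of $V_0$. Choose $\delta>0$ so small that every $T_{x,y}:=T_{V_x,V_y}$ is surjective. Let
\[
G(x,y)=I+T_{x,y}^*\bigl(T_{x,y}T_{x,y}^*\bigr)^{-1}\bigl(I-V_x^\dagger V_y\bigr)
\]
be the solution of $T_{x,y}(G)=I$ that is closest to $I$. Then $G(x,x)=I$. Since $T_{y,x}(G^\dagger)=T_{x,y}(G)^\dagger$, we also have $G(y,x)=G(x,y)^\dagger$. The function $G$ is real-analytic, so
\[
G(x,y)=\sum_{a,b\in\Z^n}G_{ab}\,e^{-ia\cdot x}e^{ib\cdot y}
\]
with $G_{ba}=G_{ab}^\dagger$ and with $\|G_{ab}\|$ decaying exponentially in $|a|+|b|$.

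\emph{A positive operator.}
For $\lambda>0$ let $w(\xi)$ be proportional to $e^{-\lambda|\xi|}$, normalized so that
\[
p_x=\sum_{\xi\in\Z^n}w(\xi)e^{i\xi\cdot x}\ket\xi
\]
is a unit vector in $\ell^2(\Z^n)$. Define shifts $U_b\ket{\xi+b}=\ket\xi$ and weighted shifts $S_b\ket{\xi+b}=\frac{w(\xi)}{w(\xi+b)}\ket\xi$. Then $S_bp_y=e^{ib\cdot y}p_y$ and $\|S_b-U_b\|\le e^{\lambda|b|}-1$. For small $\lambda$, the series
\[
Z=\sum_{a,b}G_{ab}\otimes S_a^\dagger S_b
\]
converges in norm to a self-adjoint operator on $\C^r\otimes\ell^2(\Z^n)$, and
\begin{equation}\label{eq:Z}
(I\otimes p_x)^\dagger Z(I\otimes p_y)=\langle p_x,p_y\rangle\,G(x,y).
\end{equation}
Because $U_a^\dagger U_b=U_{b-a}$, the identity $G(x,x)=I$ says that $\sum_{a,b}G_{ab}\otimes U_a^\dagger U_b=I$. Hence
\[
\|Z-I\|\le\sum_{a,b}\|G_{ab}\|\bigl(e^{\lambda(|a|+|b|)}-1\bigr).
\]
The right side tends to $0$ with $\lambda$. Fix $\lambda$ so that it is below $1$. Then $Z\succeq0$.

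\emph{The processor.}
For $\psi\in\C^d$, consider the assignment
\[
\psi\otimes p_y\ \longmapsto\ (I_{d_2}\otimes Z^{1/2})(V_y\psi\otimes p_y).
\]
By \eqref{eq:Z}, the images of $\phi\otimes p_x$ and $\psi\otimes p_y$ have inner product
\[
\langle p_x,p_y\rangle\,\bigl\langle\phi,T_{x,y}(G(x,y))\psi\bigr\rangle=\langle p_x,p_y\rangle\langle\phi,\psi\rangle.
\]
The $p_y$ span a dense subspace, so the assignment extends to an isometry on $\C^d\otimes\ell^2(\Z^n)$. By \eqref{eq:Z} with $x=y$, the map $Z^{1/2}(I\otimes p_y)$ is an isometry on the environment $\C^r$. Discarding everything except $\C^{d_2}$ therefore implements $\cE_{V_y}$ exactly on the program $p_y$.

Finally, restrict this processor to the span of the $\ket\xi$ with $|\xi|\le C\log\frac1\eps$. For large enough $C$, the normalized truncation of $p_y$ is within $\eps$ of $p_y$ in trace norm. The dimension of the span is $O(\log^n\frac1\eps)$.
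\end{proof}

\subsection{Channels of bounded Kraus rank}\label{sec:rank-upper}

For $V,W\in\ISO$ put $\rho(V,W)=\|I-V^\dagger W\|$. We have $\|V-W\|^2\le2\rho(V,W)$ and, for $U\in\ISO$,
\[
I-V^\dagger W=(I-V^\dagger U)+(I-U^\dagger W)-(V-U)^\dagger(W-U).
\]
It follows that $\sqrt\rho$ is a metric, a matrix version of the Kor\'anyi metric on the sphere. It is invariant under unitaries on $\C^D$. For a unitary $u$ on $\C^r$ we write $uV=(I\otimes u)V$. This isometry defines the same channel as $V$.

\begin{lemma}[One ball]\label{lem:ball}
For $V_0\in\ISO$ and an integer $m\ge2$, the family $\{\cE_V:\rho(V_0,V)\le1/m\}$ has a $C/m^2$-processor of dimension at most $C(\log m)^{dD}$. The constant does not depend on $V_0$.
\end{lemma}
\begin{proof}
Use the program $(I\otimes V^{\otimes m})\Psi$, with $\Psi$ from Fact~\ref{fact:pbt}. Teleporting the input and discarding the environment of the selected port implements $\cE_V$ to within $C/m^2$.

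Write $V=V_0(I+X/m)+V_\perp Y/\sqrt m$, so that $\|X\|\le1$ and $\|Y\|^2\le2$. The program is a vector-valued polynomial in the $dD$ entries of $(X,Y)$. If $(X,Y)$ is multiplied by a complex number of modulus $2$, then $\|V\|^2$ is at most $(1+2/m)^2+8/m\le1+16/m$, so the polynomial has norm at most $e^8$. By Cauchy's estimate, its homogeneous part of degree $j$ has norm at most $e^82^{-j}$ at $(X,Y)$.

Consequently every program is within $1/m^2$ of the span of the coefficient vectors of the monomials of degree at most $J=\lceil2\log_2m\rceil+12$. This span has dimension at most $(J+1)^{dD}$. Restrict the processor to it, and use the normalized projections as programs.
\end{proof}

\begin{lemma}[Covering modulo the environment]\label{lem:cover}
Let $r\le d$ and let $m$ be large. There are $V_1,\dots,V_L\in\ISO$ with $L\le Cm^{dD-r^2}(\log m)^r$ such that every $V\in\ISO$ satisfies $\rho(V_j,uV)\le1/m$ for some $j$ and some unitary $u$.
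\end{lemma}

The proof is given in Section~\ref{sec:cover}.

\begin{theorem}\label{thm:rank-upper}
If $rd_2\ge d$, then $\cost(\QChan^r_{d,d_2},\eps)\le\gamma(\min\{r,d\})\log\frac1\eps+O(\log\log\frac1\eps)$.
\end{theorem}
\begin{proof}
For $r\le d$, combine Lemmas~\ref{lem:ball} and~\ref{lem:cover} with $m=\lceil C/\sqrt\eps\rceil$, and note that $dD-r^2=2\gamma(r)$. For $r>d$, write the channel as a mixture of extreme channels, which have Kraus rank at most $d$, and mix their programs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{sec:cover}

Let $\mu$ be the Haar probability measure on $\ISO$, let $u$ be a Haar-random unitary on $\C^r$, and put $t=1/(4m)$. Define
\[
\cO(V)=\{W:\rho(u_0V,W)\le t\text{ for some unitary }u_0\},
\qquad
g_s(V)=\Pr_u[\rho(uV,V)\le s].
\]
In the chart \eqref{eq:chart} we have $\rho(V_0,\Phi(H,B))\le\|H\|+\|B\|^2$. Hence every $\rho$-ball of radius $t$ has measure at least $ct^{d^2+\alpha d}=ct^{dD}$.

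Suppose that $\rho(u_0V,W)\le t$. The triangle inequality for $\sqrt\rho$ and the invariance of Haar measure give
\[
\Pr_u[\rho(uV,W)\le t]\le g_{4t}(V)=g_{4t}(u_0V)\le g_{16t}(W).
\]
For $W\notin\cO(V)$ the left side is zero. Integrating over $W$, we obtain
\[
ct^{dD}\le\int_{\cO(V)}g_{16t}\,d\mu.
\]
Now let $V_1,\dots,V_L$ be a maximal set with $\min_u\rho(V_i,uV_j)>4t$ for $i\ne j$. By maximality it has the required covering property. The sets $\cO(V_j)$ are disjoint, so $L\le Ct^{-dD}\int g_{16t}\,d\mu$. The next lemma, applied with $m/4$ in place of $m$, finishes the proof.\qed

\subsubsection{Technical lemma}

\begin{lemma}
Let $r\le d$ and let $m\ge2$ be real. For independent Haar-random $V$ and $u$,
\[
\Pr[\rho(uV,V)\le1/m]\le Cm^{-r^2}(\log m)^r.
\]
\end{lemma}
\begin{proof}
Let $A$ be a $D\times r$ matrix of independent standard complex Gaussians. Its polar factor is independent of $A^\dagger A$ and is distributed as the first $r$ columns of $V$. The event $\|A\|\le1$ has constant probability. It therefore suffices to bound $\Pr[\|Z\|\le1]$, where
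\[
Z=mA^\dagger\bigl(I\otimes(I-u)\bigr)A=Z_1+iZ_2,\qquad Z_1,Z_2\text{ Hermitian}.
\]
Let $\omega$ be a Hermitian $r\times r$ matrix with density proportional to $e^{-\tr\omega^2/2}$. Then
\[
\mathbf 1\{\|Z\|\le1\}\le Ce^{-\tr Z_1-\tr Z_2^2/2}=C\,\E_\omega\,e^{-\tr Z_1+i\tr\omega Z_2}.
\]
Let $e^{i\theta_j}$ and $\omega_l$ be the eigenvalues of $u$ and $\omega$. Integrating over $A$ in their eigenbases gives
\[
\Pr[\|Z\|\le1]\le C\,\E\prod_{j,l=1}^r|b_{jl}|^{-d_2}\le C\,\E\prod_{j,l=1}^r|b_{jl}|^{-2},
\qquad
b_{jl}=1+m(1-\cos\theta_j)+im\omega_l\sin\theta_j,
\]
where we used $|b_{jl}|\ge1$ and $d_2\ge2$.

Put $c_j=\cos(\theta_j/2)$, $s_j=\sin(\theta_j/2)$, $z_l=m\omega_l+\operatorname{sgn}\omega_l$ and $a_{jl}=c_j+iz_ls_j$. From $b_{jl}=1+2ms_j^2+2im\omega_ls_jc_j$ and $|s_j|\le|s_jc_j|+s_j^2$ we get
\[
|a_{jl}|\le1+m|\omega_ls_j|\le(2+|\omega_l|)\,|b_{jl}|.
\]
The eigenvalue densities are proportional to $\Delta_u^2$ and $\Delta_\omega^2e^{-\sum\omega_l^2/2}$, where $\Delta_u$ and $\Delta_\omega$ are the moduli of the Vandermonde determinants of the $e^{i\theta_j}$ and of the $\omega_l$. By Cauchy's determinant formula,
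\[
\bigl|\det[1/a_{jl}]\bigr|
=\frac{\prod_{j<j'}|c_js_{j'}-c_{j'}s_j|\ \prod_{l<l'}|z_l-z_{l'}|}{\prod_{j,l}|a_{jl}|}
\ge\Bigl(\frac m2\Bigr)^{r(r-1)/2}\frac{\Delta_u\Delta_\omega}{\prod_{j,l}|a_{jl}|}.
\]
Moreover $|\det[1/a_{jl}]|^2\le r!\sum_\pi\prod_j|a_{j\pi(j)}|^{-2}$, where the sum is over permutations. Hence
\[
\Pr[\|Z\|\le1]\le\frac C{m^{r(r-1)}}
\left(\int_\R\int_{-\pi}^{\pi}
\frac{(2+|x|)^{2r}e^{-x^2/2}\,d\theta\,dx}{\cos^2(\theta/2)+(1+m|x|)^2\sin^2(\theta/2)}\right)^{r}.
\]
The integral over $\theta$ contributes $2\pi/(1+m|x|)$, so the double integral is $O(\frac{\log m}m)$.
\end{proof}

\section{Hardness of programming smooth families}\label{sec:hardness}

Let $X=[-\delta,\delta]^n$ with $n=v+h$, and write its points as $x=(x',x'')\in\R^v\times\R^h$. Let $x\mapsto V_x\in\ISO$ be smooth near $X$. Denote the range of $T_{V_x,V_y}$ by $\cS(x,y)$, and the orthogonal projector onto $\cS(x,y)^\perp$ by $P(x,y)$. Put
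\[
Q(x,y)=P(x,y)[I].
\]
Then $Q(x,x)=0$ and $Q(y,x)=Q(x,y)^\dagger$.

\begin{definition}
The family $(V_x)_{x\in X}$ is \emph{$(v,h)$-hard} if $\cS(x,y)$ has constant dimension near $X\times X$ and, for some $c>0$ and all $x,y,z\in X$,
\begin{enumerate}
\item[(H1)] $|Q(x,y)|\ge c|x-y|^2$;
\item[(H2)] $|Q(x,y)-Q(x,z)|\ge c|y'-z'|$ whenever $y''=z''$.
\end{enumerate}
\end{definition}

Constant dimension makes $P$ and $Q$ smooth.

\begin{theorem}[Hardness of programming]\label{thm:hard}
Every $\eps$-processor for the channels of a $(v,h)$-hard family has dimension $M\ge c\,\eps^{-(v/2+h/4)}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:relation} below gives unit vectors $p_x\in\C^M$ whose Gram kernel $k(x,y)=\langle p_x,p_y\rangle$ satisfies $\gamma_2(kQ_a)\le C\sqrt\eps$ for every entry $Q_a$ of $Q$. For $m\ge1$ let $F=e^{-m^2|Q|^2}$. With $g_a(w)=2\overline{w_a}\,e^{-|w|^2}$, we have
\[
1-F=\sum_aQ_a\int_0^mg_a(\sigma Q)\,d\sigma.
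\]
By Lemma~\ref{lem:multiplier} and (G1), $\gamma_2(k(1-F))\le Cm\sqrt\eps$. Choose $m=c/\sqrt\eps$ so that this is at most $1/2$. We may assume $m\ge1$, since otherwise the theorem is trivial.

Restrict all kernels to the grid $\cG=X\cap\frac1m\Z^n$, which has at least $cm^{v+h}$ points. The matrix $k$ is positive semidefinite, with trace $|\cG|$ and rank at most $M$. Pair the decomposition $k=kF+k(1-F)$ with the projector onto the range of $k$. By (G3),
\begin{equation}\label{eq:trace}
|\cG|\le M\,\|kF\|+\|k(1-F)\|_1\le M\,\|kF\|+|\cG|/2.
\end{equation}

Since $|k|\le1$ and $F$ is symmetric, $\|kF\|$ is at most the largest row sum of $F$. Fix $x$ and $j\ge1$, and count the $y\in\cG$ with $m|Q(x,y)|\le j$. By (H1), there are at most $C(jm)^{h/2}$ choices of $y''$. By (H2), each of them allows at most $Cj^v$ choices of $y'$. Thus
\[
\|kF\|\le C\sum_{j\ge1}(jm)^{h/2}j^ve^{-(j-1)^2}\le Cm^{h/2}.
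\]
Now \eqref{eq:trace} gives $M\ge cm^{v+h/2}$.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Approximate Gram identity]\label{lem:relation}
If the channels of a hard family have an $\eps$-processor of dimension $M$, then there are unit vectors $p_x\in\C^M$ such that $\gamma_2(\langle p_x,p_y\rangle\,Q_a(x,y))\le C\sqrt\eps$ for every entry $Q_a$ of $Q$. The constant does not depend on $M$.
\end{lemma}
\begin{proof}
Let $\mathsf W:\C^d\otimes\C^M\to\C^{d_2}\otimes\cH$ be a Stinespring isometry of the processor. For $p\in\C^M$ put $L_p=\mathsf W(I\otimes p)$, so that $L_p^\dagger L_q=\langle p,q\rangle I$. We also regard $L_p$ as a vector in $\C^{d_2\times d}\otimes\cH$. For a unit vector $p$, it purifies the Choi operator of the channel programmed by $p$.

Let $\Pi$ project onto $\cK_\cE$, where $\cE$ is any channel that the processor implements to within $\eps$. The implemented Choi operator has weight at most $d\eps$ on $I-\Pi$. This weight is linear in the program, so some unit eigenvector $p$ of $\pi_\cE$ satisfies
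\begin{equation}\label{eq:leak}
\bigl|((I-\Pi)\otimes I)L_p\bigr|^2\le d\eps.
\end{equation}
Let $p_x$ be such a vector for $\cE=\cE_{V_x}$. Write $L_{p_x}=A_x+R_x$, where $A_x=(\Pi\otimes I)L_{p_x}$ and $|R_x|^2\le d\eps$. Then
\[
\langle p_x,p_y\rangle I=A_x^\dagger A_y+R_x^\dagger L_{p_y}+A_x^\dagger R_y.
\]
The first term on the right lies in $\cS(x,y)$. Therefore
\[
\langle p_x,p_y\rangle\,Q(x,y)=P(x,y)\bigl[R_x^\dagger L_{p_y}+A_x^\dagger R_y\bigr].
\]
Each entry of the matrix in brackets is a sum of two inner products of columns. Since $|A_x|\le|L_{p_x}|=\sqrt d$, it has $\gamma_2$ norm at most $2d\sqrt\eps$. The entries of $P(x,y)$ are fixed smooth kernels, so (G1) and (G4) complete the proof.
\end{proof}

\begin{lemma}[Uniform multiplier bound]\label{lem:multiplier}
Let $Q$ be a smooth vector-valued function near $X\times X$ that vanishes on the diagonal and satisfies \textup{(H1)}. For every Schwartz function $g$, the kernels $g(\sigma Q)$ on $X\times X$ satisfy $\sup_{\sigma>0}\gamma_2(g(\sigma Q))<\infty$.
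\end{lemma}
\begin{proof}
After multiplying by a cutoff equal to $1$ on $X\times X$, we may assume that $Q$ is smooth and compactly supported on $\R^{2n}$ and vanishes on the whole diagonal. For $\sigma\le1$ the claim follows from (G4), so let $\sigma\ge1$.

For $j\in\Z^n$ let $x_j=\sigma^{-1/2}j$ and $I_j=x_j+\sigma^{-1/2}[0,1)^n$. Fix an offset $l\in\Z^n$ and consider the block $I_j\times I_{j+l}$. Since $Q$ vanishes on the diagonal, its Taylor expansion at $(x_j,x_j)$ has the form
\[
Q(x,y)=\Lambda_j(y-x)+R_j(x,y),
\]
where $\Lambda_j$ is real-linear and $R_j$ vanishes at $(x_j,x_j)$ together with its first derivatives. Rescale the two cubes to unit size. In the new variables, all derivatives of $\sigma R_j$ of order at most $2n+1$ are bounded by $C(1+|l|)^2$ on the doubled cubes, uniformly in $j$ and $\sigma$.

For a real frequency vector $\xi$, the factor $e^{i\sigma\xi\cdot\Lambda_j(y-x)}$ is a phase in $x$ times a phase in $y$. So (G1) and (G4) give, on this block,
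\begin{equation}\label{eq:block}
\gamma_2\bigl(e^{i\sigma\xi\cdot Q}\bigr)\le C(1+|\xi|)^{2n+1}(1+|l|)^{4n+2}.
\end{equation}

If $\|l\|_\infty\le1$, put $g_l=g$. Otherwise (H1) gives $\sigma|Q|\ge c|l|^2$ on the part of the block that lies in $X\times X$. In that case put $g_l(w)=g(w)\bigl(1-\chi(w/(c|l|^2))\bigr)$, where $\chi$ is smooth, equals $1$ for $|w|\le1/2$ and vanishes for $|w|\ge1$. In both cases $g(\sigma Q)=g_l(\sigma Q)$ on that part of the block.

Every Schwartz seminorm of $g_l$ decays faster than any power of $|l|$. The same is then true of $\int|\widehat{g_l}(\xi)|(1+|\xi|)^{2n+1}d\xi$. By Fourier inversion and \eqref{eq:block}, the kernel $g(\sigma Q)$ has $\gamma_2$ norm at most $C(1+|l|)^{-n-1}$ on the part of the block inside $X\times X$.

For fixed $l$, the blocks with different $j$ share no rows and no columns. By (G2), the same bound holds on their union. Summing over $l\in\Z^n$ proves the lemma.
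\end{proof}

\section{Hard families of quantum channels}

\subsection{Construction}

Fix $V_0\in\ISO$ with Kraus span $\cS$. Let $\cN$ be the real space of Hermitian matrices orthogonal to $\cS$, which has dimension $d^2-\dim\cS$. Given a complex subspace $\cB\subseteq\C^{\alpha\times d}$, consider the family
\[
V_x=\Phi(H,B),\qquad x=(x',x'')=(H,B)\in\cN\times\cB.
\]
We call the pair $(V_0,\cB)$ \emph{good} if $T_{V_0,V_0}$ is injective and $B^\dagger B\notin\cS$ for every nonzero $B\in\cB$.

\begin{proposition}[Valid construction]\label{prop:valid}
Suppose that $\cB=\{0\}$, or that $(V_0,\cB)$ is good. Then on every sufficiently small cube around $0$, the family is $(d^2-\dim\cS,\ 2\dim_\C\cB)$-hard.
\end{proposition}
\begin{proof}
If $\cB=\{0\}$, then $\cS(H,H')=e^{-iH}\cS e^{iH'}$ has constant dimension. If the pair is good, then $T_{V_x,V_y}$ is injective near $0$, so its range has dimension $r^2$.

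Since $V_x^\dagger V_y\in\cS(x,y)$, we have $Q(x,y)=P(x,y)[I-V_x^\dagger V_y]$. The derivative of $Q$ with respect to $y'$ at $x=y=0$ is therefore $H\mapsto-iH$. This map is injective, so (H2) holds on a small cube. If $\cB=\{0\}$, then (H1) follows from (H2) with $z=x$.

Now let the pair be good, and suppose that (H1) fails on every cube. Then there is a sequence of pairs $x\ne y$ tending to $0$ along which $|Q(x,y)|=o(t^2)$, where $t=|x-y|$. Write $I-Q(x,y)=T_{V_x,V_y}(G)$. By injectivity, $G$ is a smooth function of $(x,y)$ that equals $I$ on the diagonal. After passing to a subsequence, $(G-I)/t$ tends to a matrix $G_0$, and $(y-x)/t$ tends to a unit vector $(H,B)$. Put $\Delta=(I\otimes G)V_y-V_x$. Then
\[
V_x^\dagger\Delta=-Q,\qquad \Delta/t\to(I\otimes G_0)V_0+iV_0H+V_\perp B.
\]
Together these give $T_{V_0,V_0}(G_0)+iH=0$. As $H\perp\cS$, both $H$ and $G_0$ vanish. Hence $B\ne0$ and $\Delta/t\to V_\perp B$. On the other hand, expanding $(V_x+\Delta)^\dagger(V_x+\Delta)$ gives
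\[
\Delta^\dagger\Delta-Q-Q^\dagger=T_{V_y,V_y}(G^\dagger G-I)\in\cS(y,y).
\]
Dividing by $t^2$ and using the continuity of $P$, we obtain $B^\dagger B\in\cS$. This is a contradiction.
\end{proof}

\subsection{Existence}

A tuple $K_1,\dots,K_r$ with no common kernel becomes the Kraus tuple of an isometry after right multiplication by $Y=(\sum_iK_i^\dagger K_i)^{-1/2}$. This replaces $\spn\{K_i^\dagger K_j\}$ by its image under $S\mapsto YSY$. Replacing $\cB$ by $\cB Y$ as well, we see that it suffices to verify the two conditions for goodness on such an unnormalized tuple. Since $rd_2\ge d$, a generic tuple has no common kernel.

\begin{lemma}[Small codimension]\label{lem:small}
If $0\le\alpha<\min\{d,d_2\}$, there is a good pair with $\cB=\C^{\alpha\times d}$.
\end{lemma}
\begin{proof}
The matrices of rank at most $\alpha$ form an algebraic cone of codimension $(d_2-\alpha)(d-\alpha)$ in $\C^{d_2\times d}$. This codimension is at least $r$. For $r=1$ that is clear, and for $r\ge2$ we have $d-\alpha=rd_2-2\alpha\ge(r-2)d_2+2\ge r$. A generic $r$-dimensional subspace therefore meets the cone only at $0$. Choose $V_0$ whose Kraus operators are a basis of such a subspace.

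Let $G\ne0$ be Hermitian. We claim that $T_{V_0,V_0}(G)$ is not a positive semidefinite matrix of rank at most $\alpha$. If $G$ has a negative eigenvalue, then $I\otimes G$ is negative definite on a subspace of dimension $d_2>\alpha$. That subspace meets the image of $V_0$ nontrivially, so $T_{V_0,V_0}(G)$ is not positive semidefinite. Otherwise $T_{V_0,V_0}(G)\succeq K^\dagger K$ for some nonzero $K\in\spn\{K_i\}$, so its rank exceeds $\alpha$.

The map $T_{V_0,V_0}$ commutes with taking adjoints, and $B^\dagger B$ has rank at most $\alpha$. The claim therefore gives both conditions for goodness.
\end{proof}

\begin{lemma}[General codimension]\label{lem:general}
If $r<d\le rd_2$ and $k=\lceil r/d_2\rceil$, there is a good pair with $\dim_\C\cB=\alpha(d-k)$.
\end{lemma}
\begin{proof}
Let $J=\operatorname{diag}(I_{d-k},-I_k)$, and define the Hermitian form $\Omega(K,L)=\tr(JK^\dagger L)$ on $\C^{d_2\times d}$. We will find a tuple with no common kernel such that the $K_i^\dagger K_j$ are linearly independent and $\Omega(K_i,K_j)=0$ for all $i,j$. This suffices. Indeed, let $\cB$ consist of the matrices whose last $k$ columns vanish. Then $\tr(JB^\dagger B)>0$ for nonzero $B\in\cB$, whereas $\tr(JS)=0$ on $\spn\{K_i^\dagger K_j\}$.

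\emph{A polynomial parametrization.}
We have $k\le d/2$, so $\Omega$ has at least $r$ positive and $r$ negative eigenvalues. Choose linear coordinates $\C^r\oplus\C^r\oplus\C^{dd_2-2r}$ in which
\[
\Omega(a,b)=a_1^\dagger b_2+a_2^\dagger b_1+a_3^\dagger J'b_3
\]
for a Hermitian matrix $J'$. In these coordinates a tuple is a $dd_2\times r$ matrix with three blocks. The pairs of tuples with top blocks $I$ and with $\Omega(K_i,L_j)=0$ for all $i,j$ are exactly
\[
K=\begin{pmatrix}I\\-(Z+\frac12Y_1J'Y_2)^\dagger\\Y_1^\dagger\end{pmatrix},
\qquad
L=\begin{pmatrix}I\\Z-\frac12Y_1J'Y_2\\Y_2\end{pmatrix},
\]
where $Z,Y_1,Y_2$ are arbitrary complex matrices of the appropriate sizes. The entries of $L_j$ and of $K_i^\dagger L_j$ are holomorphic polynomials in $(Z,Y_1,Y_2)$.

We have $K=L$ exactly when $Z=-Z^\dagger$ and $Y_1=Y_2^\dagger$. These points are a real form of the parameter space, so a nonzero holomorphic polynomial cannot vanish at all of them. We need one such point at which the $L_j$ have no common kernel and the $K_i^\dagger L_j$ are linearly independent. Each property is certified by a nonzero minor, and the product of two nonzero polynomials is nonzero. It therefore suffices to show that each property holds at some complex parameter point.

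\emph{Two examples.}
Tuples with an invertible top block are dense, and a change of basis within the tuple makes that block $I$. So some $L$ of the above form has no common kernel.

For linear independence, use $r<d$ and $d_2\ge2$ to define
\[
K_i=\kb1i+\kb2{i+1},\qquad L_j=\bigl(\kb1j-\kb2{j+1}\bigr)J,\qquad 1\le i,j\le r.
\]
The products $K_i^\dagger L_j=(\kb ij-\kb{i+1}{j+1})J$ are linearly independent, and $\Omega(K_i,L_j)=0$. Apply a generic linear map of $\C^{d_2\times d}$ close to the identity to the $L_j$, and the inverse of its $\Omega$-adjoint to the $K_i$. This preserves orthogonality and linear independence, and it makes both top blocks invertible. A change of basis within each tuple brings the pair to the required form.
\end{proof}

\section{Program lower bounds}

We now combine Theorem~\ref{thm:hard} with the families of the previous section.

\begin{theorem}\label{thm:rank-lower}
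Let $\alpha\ge0$. If $\alpha<\min\{d,d_2\}$, then $\cost(\QChan^r_{d,d_2},\eps)\ge\gamma(r)\log\frac1\eps-O(1)$. If $r<d$, then
\[
\cost(\QChan^r_{d,d_2},\eps)\ge\Bigl(\gamma(r)-\frac\alpha2\lceil r/d_2\rceil\Bigr)\log\frac1\eps-O(1).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:valid} and Theorem~\ref{thm:hard}, a good pair gives the exponent $\frac12(d^2-r^2+\dim_\C\cB)$. Apply Lemmas~\ref{lem:small} and~\ref{lem:general}, and use $d^2-r^2+\alpha d=2\gamma(r)$.
\end{proof}

\begin{theorem}\label{thm:local-lower}
Every neighborhood $\fam$ of a channel $\cE$ satisfies
\[
\cost(\fam,\eps)\ge\frac{d^2-\dim\cS_\cE}2\log\frac1\eps-O(1).
\]
If $\cS_\cE$ is full and $\cE$ has Kraus rank $r\le(d-1)d_2$, then $\cost(\fam,\eps)\ge\log\log\frac1\eps-O(1)$.
\end{theorem}
\begin{proof}
The first bound follows from Theorem~\ref{thm:hard} and Proposition~\ref{prop:valid} with $\cB=\{0\}$.

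For the second, let $K_1,\dots,K_r$ be linearly independent Kraus operators of $\cE$. By the rank assumption, there are linearly independent $K'_1,\dots,K'_r\in\C^{d_2\times d}$ whose first columns vanish. Put $K_i(t)=(1-t)K_i+tK'_i$ for real $t$. Let $q(t)$ be their Gram determinant and, where $q(t)\ne0$, let $\Pi(t)$ project onto their span. Both $q$ and $q\Pi$ are polynomials of degree at most $2r$.

The map $G\mapsto\sum_{i,j}G_{ij}K_i(t)^\dagger K_j(t)$ is surjective for small $t$. As in the proof of Theorem~\ref{thm:full}, the preimage of $I$ that is closest to $I$ is Hermitian and continuous in $t$, hence positive definite for small $t$. So for $t$ in some interval $[0,t_0]$, we have $q(t)>0$, and some channel in $\fam$ has its Kraus operators in the range of $\Pi(t)$.

Consider an $\eps$-processor for $\fam$ of dimension $M$, with $L_p$ as in Lemma~\ref{lem:relation}. Define an $M\times M$ matrix $N(t)$ by
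\[
\langle p,N(t)p\rangle=\bigl|((I-\Pi(t))\otimes I)L_p\bigr|^2.
\]
Then $0\preceq N(t)\preceq dI$. By \eqref{eq:leak}, $N(t)$ has an eigenvalue at most $d\eps$ for each $t\in[0,t_0]$, so $\det N(t)\le d^M\eps$ there. On the other hand $N(1)\succeq I$, because $I-\Pi(1)$ preserves first columns and the first column of $L_p$ has norm $\|p\|$.

The polynomial $f(t)=\det(q(t)N(t))$ has degree at most $2rM$. Chebyshev's bound on the growth of a polynomial outside an interval gives
\[
q(1)^M\le f(1)\le(4/t_0)^{2rM}\max_{[0,t_0]}|f|\le C^M\eps.
\]
Since $q(1)>0$, this implies $M\ge c\log\frac1\eps$.
\end{proof}

\section*{AI Disclosure}
This paper was written by an AI system, with \cite{CO26} as its starting point. The proofs have not been checked by a human referee.

\end{document}
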